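\documentclass[twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lmark}{{\triangleright}}
\newcommand{\rmark}{{\triangleleft}}

\title{A Short Proof of the Simulation Theorems\\ for Temporal Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal Structural Equation Models (TSEMs) describe how the values of variables at one moment constrain their values at the next. Gladyshev, Alechina and Logan showed that finite TSEMs, one for each tape length, simulate Linear Bounded Automata, and that TSEMs with countably many variables simulate Turing machines. The simulations proceed step by step and allow nondeterminism. We give a shorter proof of these results, for the same models. A machine writes and then moves, whereas its nondeterministic causal encoding moves and then writes. The correctness of this encoding therefore follows from the associativity of composition. One argument covers bounded and unbounded tapes, with no computation histories, offsets or case distinctions on the direction of the head.
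\end{abstract}

\section{Introduction}

Structural Equation Models \citep{Pearl,Halpern} describe a system by giving each of its variables an equation, and answer counterfactual questions by replacing some of the equations. In a Temporal Structural Equation Model (TSEM) the equations are read as update rules, so that the model evolves in discrete time \citep{GADDL}.

Such a model can be regarded as a computing device. Causal models had already been related to simulation programs, e.g., by \citet{II}, and for TSEMs the connection was made by \citet{GAL}. They associate a TSEM, called a \emph{causal calculator}, with each Linear Bounded Automaton (LBA) of given tape length and with each Turing machine, and prove that it accepts the same inputs. For nondeterministic machines their proof builds a bisimulation indexed by the sequence of past head movements.

In this paper we observe that no such construction is needed. Split a machine step into a write $w$, which also selects the instruction, and a move $m$. Performing them in turn gives a sequence
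\[
\vec v_0\xrightarrow{\,m\,}\lambda_0\xrightarrow{\,w\,}\vec v_1\xrightarrow{\,m\,}\lambda_1\xrightarrow{\,w\,}\vec v_2\xrightarrow{\,m\,}\cdots
\]
in which the $\lambda_t$ form a run of the machine and the $\vec v_t$ form a computation of the calculator. The simulation theorem is then the identity $m(wm)^t=(mw)^tm$.

The calculators and the simulation theorems are due to \citet{GAL}, and our tools are classical. Numbering cells from the head is the moving tape model of \citet{Kurka}; see also \citet{Moore}. Writing is separated from moving in, e.g., \citep{Bennett,BKS,SSMT}. Exchanging the two factors of a product is the basic step of strong shift equivalence \citep{Williams}, and gives the sliding rule of Kleene algebra \citep{Kozen}. What we add is the observation that machine and calculator differ by exactly this exchange. The proofs below assume no result from any of these works.

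Section~\ref{sec:models} recalls the definitions. Our contributions are the following:
\begin{enumerate}
\item In Section~\ref{sec:LBA} we derive the simulation of LBAs by finite TSEMs from the identity above.
\item In Section~\ref{sec:TM} we show that, with countably many variables, the same proof applies to Turing machines.
\item In Section~\ref{sec:app} we use it to identify interventions on the calculator of a nondeterministic Turing machine with faults of the machine.
\end{enumerate}
Theorems~\ref{thm:LBA}--\ref{thm:NTM} contain the theorems with the same numbers in \citep{GAL}.

\section{Temporal Causal Models}\label{sec:models}

We use the framework of \citet{GAL}. A \emph{signature} $(\cV,\cR,\cD)$ consists of a finite or countable set $\cV$ of variables and, for each $Y\in\cV$, a finite non-empty \emph{range} $\cR(Y)$ and a finite \emph{domain} $\cD(Y)\subseteq\cV$. A \emph{configuration} $\vec v$ gives every variable $Y$ a value $\vec v(Y)\in\cR(Y)$.

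\begin{definition}[TSEM]
A TSEM is a signature together with a \emph{structural equation}
\[
\cF_Y:\prod_{X\in\cD(Y)}\cR(X)\longrightarrow 2^{\cR(Y)}
\]
for each $Y\in\cV$. It is \emph{deterministic} if all values of these functions are singletons.
\end{definition}

We write $\cF_Y(\vec v)$ for the value of $\cF_Y$ on the restriction of $\vec v$ to $\cD(Y)$.

\begin{definition}[Computation]\label{def:comp}
A configuration $\vec u$ is a \emph{successor} of $\vec v$ if $\vec u(Y)\in\cF_Y(\vec v)$ for every $Y\in\cV$. The \emph{computation} from $\vec v$ is the tree with root $\vec v$ in which the children of each node are its successors.
\end{definition}

Thus different variables make their choices independently. For static causal models, multi-valued equations are studied by \citet{Barbero} and \citet{Beckers}, and infinite sets of variables by \citet{PH}.

\section{Encoding Linear Bounded Automata}\label{sec:LBA}

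This section recalls LBAs and their calculators, and then gives the main argument.

\begin{definition}[LBA]\label{def:LBA}
An LBA $\cA=(Q,q_0,F,\Sigma,\Gamma,\delta)$ has a finite set $Q$ of states, an initial state $q_0$, final states $F\subseteq Q$, and finite input and tape alphabets $\Sigma\subseteq\Gamma$. The set $\Gamma\setminus\Sigma$ contains a blank $\#$ and endmarkers $\lmark,\rmark$. For $q\notin F$ and $a\in\Gamma$,
\[
\delta(q,a)\subseteq Q\times\Gamma\times\{-1,0,1\}
\]
is the possibly empty set of \emph{instructions} available in state $q$ on reading $a$. The instruction $(p,b,d)$ enters state $p$, writes $b$ and moves the head by $d$. No instruction changes an endmarker, moves left from $\lmark$, or moves right from $\rmark$.
\end{definition}

Fix a tape length $n$. On an input $s\in\Sigma^*$ with $|s|\le n$, the initial configuration $\lambda_s$ has state $q_0$, tape $\lmark\, s\,\#^{n-|s|}\,\rmark$, and the head on $\lmark$. The \emph{run} on $s$ is the tree obtained from $\lambda_s$ by executing available instructions, and $\cA$ \emph{accepts} $s$ if a final state occurs in it. As in \citep{GAL}, we let the machine idle in final states, which does not affect acceptance:
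\[
\delta(q,a)=\{(q,a,0)\}\qquad\text{for } q\in F .
\]

We number the cells from the head. If the state is $q$ and the head is on cell $h$ of the tape $C_0\dots C_{n+1}$, we pad the tape with blanks on both sides and write the configuration as $(q,x)$, where $x_i=C_{h+i}$. Since $0\le h\le n+1$ at all times, $x$ is always blank outside
\[
I=\{-(n+1),\dots,n+1\}.
\]
So we take $x\in\Gamma^I$, and for every element of $\Gamma^I$ we read $x_j$ as $\#$ when $j\notin I$. Let $x[b]$ be $x$ with $x_0$ replaced by $b$. When the head moves by $d$, cell $i+d$ becomes cell $i$. Hence the successors of a machine configuration $(q,x)$ are
\begin{equation}\label{eq:step}
\bigl(p,\,(x[b]_{i+d})_{i\in I}\bigr)\qquad\text{for }(p,b,d)\in\delta(q,x_0).
\end{equation}

The calculator keeps the last instruction in $X_0$, so that its three components are chosen together. Every other variable holds one tape symbol.

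\begin{definition}[Causal calculator]\label{def:calc}
The TSEM $\cM^{\cA}$ has the signature
\begin{itemize}
\item $\cV=\{X_i\mid i\in I\}$;
\item $\cR(X_0)=Q\times\Gamma\times\{-1,0,1\}$,\\ $\cR(X_i)=\Gamma$ for $i\ne0$;
\item $\cD(X_i)=\{X_0,X_{i-1},X_i,X_{i+1}\}\cap\cV$.
\end{itemize}
Write $(q,x,d)$ for the configuration with $X_0=(q,x_0,d)$ and $X_i=x_i$ for $i\neq0$. The equations are
\begin{align*}
\cF_{X_0}(q,x,d)&=\delta(q,x_d),\\
\cF_{X_i}(q,x,d)&=\{x_{i+d}\}\qquad(i\neq0).
\end{align*}
If $\lambda_s=(q_0,x)$, the computation on $s$ starts from $\vec v_s=(q_0,x,0)$. The calculator \emph{accepts} $s$ if this computation contains some $(q,y,0)$ with $q\in F$.
\end{definition}

This is Definition~7 of \citep{GAL}.\footnote{That definition leaves the two outermost variables partly unspecified. Here $X_{-(n+1)}$ starts blank, both obey the same equation as the other cells, and a missing neighbour counts as blank.} It has $2n+3$ variables, with ranges independent of $n$ and domains of size at most four.

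We now define the two halves of a step. The \emph{write} $w$ executes an instruction but only records its direction, and the \emph{move} $m$ carries out the recorded movement:
\begin{align*}
w(q,x)&=\{(p,x[b],d)\mid (p,b,d)\in\delta(q,x_0)\},\\
m(q,x,d)&=\bigl(q,(x_{i+d})_{i\in I}\bigr).
\end{align*}
We apply both to sets by collecting all results, and identify a configuration with its singleton. They are then ordinary functions on sets of configurations, which we compose from right to left.

\begin{lemma}\label{lem:swap}
A machine configuration $\lambda$ has successor set $mw(\lambda)$. A calculator configuration $\vec v$ has successor set $wm(\vec v)$.
\end{lemma}
\begin{proof}
The first claim restates \eqref{eq:step}. For the second, let $m(\vec v)=(q,y)$. The equations say that the successors of $\vec v$ are the assignments with $X_0\in\delta(q,y_0)$ and $X_i=y_i$ for $i\ne0$. These are the elements of $w(q,y)$.
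\end{proof}

\begin{theorem}\label{thm:LBA}
Let $\cA$ be an LBA with tape length $n$, and $s$ an input with $|s|\le n$. For every $t\geq 0$, the map $m$ sends the configurations at depth $t$ in the computation of $\cM^{\cA}$ on $s$ onto those at depth $t$ in the run of $\cA$ on $s$. Moreover, $\cM^{\cA}$ accepts $s$ exactly when $\cA$ does.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:swap}, the two sets of configurations are $(wm)^t(\vec v_s)$ and $(mw)^t(\lambda_s)$. Composition is associative and $m(\vec v_s)=\lambda_s$, so
\[
m(wm)^t(\vec v_s)=(mw)^t m(\vec v_s)=(mw)^t(\lambda_s).
\]
As $m$ keeps the state, a final state occurs in one tree iff it occurs in the other. The direction $0$ that the calculator needs for acceptance appears at most one step later, since final states idle.
\end{proof}

The branching structure is preserved too. The identity $m(wm)=(mw)m$ says that $m$ sends the children of any node $\vec v$ onto the children of $m(\vec v)$, that is, the graph of $m$ is a bisimulation. The child with $X_0=(p,b,d)$ goes to the result of the instruction $(p,b,d)$. So we also recover the instruction-by-instruction correspondence established in the original proof.

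\section{Encoding Turing Machines}\label{sec:TM}

We turn to unbounded tapes, and so to TSEMs with countably many variables.

\begin{definition}[Turing machine]
A nondeterministic Turing machine (NTM) $T$ is defined as in Definition~\ref{def:LBA}, but has no endmarkers and works on a two-way infinite tape. It is \emph{deterministic} if each $\delta(q,a)$ is a singleton.
\end{definition}

In $\lambda_s$ the state is $q_0$, the input begins under the head, and all other cells are blank. Runs, acceptance and idling are as before. With cells numbered from the head, a step is given by \eqref{eq:step} with $I=\mathbb Z$.

For deterministic machines, \citet{GAL} use a separate calculator in which the state has its own variable.

\begin{definition}[Deterministic calculator]\label{def:det}
Let $T$ be deterministic. Take a variable $S$ with range $Q$ and domain $\{S,X_0\}$, and for each $i\in\mathbb Z$ a variable $X_i$ with range $\Gamma$ and domain $\{S,X_0,X_{i-1},X_i,X_{i+1}\}$. Write $(q,x)$ for the configuration with $S=q$ and $X_i=x_i$. If $\delta(q,x_0)=\{(p,b,d)\}$, put
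\[
\cF_S(q,x)=\{p\},\qquad \cF_{X_i}(q,x)=\{x[b]_{i+d}\}.
\]
This model \emph{accepts} $s$ if $S$ takes a value in $F$ in the computation from $\lambda_s$.
\end{definition}

The formula for $X_i$ collects the cases of their Definition~10: $X_i$ receives the written symbol if $i+d=0$, and the value of $X_{i+d}$ otherwise.

\begin{theorem}\label{thm:TM}
For a deterministic Turing machine $T$ and any input $s$, the computation of its deterministic calculator from $\lambda_s$ is the run of $T$ on $s$. In particular, the two accept the same inputs.
\end{theorem}
\begin{proof}
The equations are the coordinates of \eqref{eq:step}.
\end{proof}

For an arbitrary NTM $T$, let $\cM^T$ be given by Definition~\ref{def:calc} with $I=\mathbb Z$. This is the NTM calculator from the appendix of \citep{GAL}.\footnote{There $X_i$ is not listed in $\cD(X_i)$, although its equation reads it when $d=0$. We include it.}

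\begin{theorem}\label{thm:NTM}
For every NTM $T$ and every input $s$, both conclusions of Theorem~\ref{thm:LBA} hold for $T$ and the countable TSEM $\cM^T$.
\end{theorem}
\begin{proof}
The proofs of Lemma~\ref{lem:swap} and Theorem~\ref{thm:LBA} use only \eqref{eq:step}, idling and Definition~\ref{def:calc}. They apply word for word with $I=\mathbb Z$.
\end{proof}

If $T$ is deterministic then so is $\cM^T$. Thus Theorem~\ref{thm:NTM} alone shows that deterministic TSEMs with countably many variables are Turing complete. We have included Theorem~\ref{thm:TM}, whose proof is the original one with its cases merged, so as to cover the calculators of all three original theorems.

\section{Potential Applications}\label{sec:app}

\citet{GAL} propose to study faults in computations by intervening on calculators. For this one needs to know what an intervention means for the machine. It may lead to configurations that no ordinary computation reaches, but Lemma~\ref{lem:swap} holds for every calculator configuration, so the same argument gives the answer. We consider NTMs only, since an intervention could destroy an endmarker of an LBA.

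An \emph{intervention} $J$ is a finite set of assignments $Y^t\gets y$, with $y\in\cR(Y)$ and at most one assignment for each variable $Y$ and time $t\ge0$. Those with $t=0$ change the initial configuration $\vec v_s$ to a configuration $\vec v_s^{\,J}$. For $t\ge1$, the assignment replaces $\cF_Y$ by the constant $\{y\}$ in the step from depth $t-1$ to depth $t$.

For $t\geq1$, let $w_t(q,x)$ be the set of assignments in which the variables named by $J$ at time $t$ have their prescribed values, and the others satisfy the conditions defining $w(q,x)$, namely $X_0\in\delta(q,x_0)$ and $X_i=x_i$ for $i\neq 0$. Then $mw_t$ is a faulty machine step. The assignment $X_0^t\gets(p,b,d)$ forces the instruction $(p,b,d)$, whether or not it is available. For $i\ne0$, the assignment $X_i^t\gets a$ puts $a$ into cell $i$ just before the head moves.

\begin{proposition}
Let $T$ be an NTM, $s$ an input and $J$ an intervention on $\cM^T$. Then $m$ sends the configurations at depth $t$ in the computation on $s$ under $J$ onto
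\[
(mw_t)\cdots(mw_1)\bigl(m(\vec v_s^{\,J})\bigr),
\]
the configurations of the faulty machine after $t$ steps.
\end{proposition}
\begin{proof}
As in Lemma~\ref{lem:swap}, the $k$th step of the calculator under $J$ is $w_km$. Regroup the factors of $m(w_tm)\cdots(w_1m)(\vec v_s^{\,J})$.
\end{proof}

\section{Discussion and Future Work}

The original proof of Theorem~\ref{thm:LBA} labels the edges of both trees with directions, indexes a relation by paths, and aligns the tapes by an offset summed along the path. It then checks a forth and a back condition by induction, with a case for each direction. The argument is repeated, with a different alignment, for Theorem~\ref{thm:NTM}. None of these steps is needed here. Numbering cells from the head leaves a single pending move between the two configurations, and that move is stored in $X_0$. Since the map $m$ that performs it is a factor of both transition relations, its compatibility with them is automatic.

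Two other short arguments give parts of the result. First, a cellular automaton is a deterministic TSEM, so Turing completeness also follows from the classical cellular simulations of Turing machines \citep{Smith,LN}. In the usual such construction one maintains the invariant that there is exactly one head, and checks separately the cell it leaves, the cell it enters and the remaining cells. Nondeterminism needs a further device: if the rule is simply made multi-valued, neighbouring cells choose independently and may duplicate or lose the head. Second, as \citet{GAL} note, a whole LBA configuration can be stored in one variable. Its range is then exponential in $n$, single cells cannot be intervened on, and the finiteness of ranges rules out an unbounded tape. The proof given here needs no such invariant or case distinction, allows nondeterminism, and keeps ranges and domains of constant size.

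The argument uses little about tapes. It needs a step that splits into a choice made at one variable and a deterministic update in which each variable reads finitely many others. It would be interesting to see how far this extends to concurrent systems, where several processes may have to agree on a choice.

\end{document}
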